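# A Smoothness Threshold for Degree Certificates of Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipparini and Ratschan certify satisfiability of $n$ real equations in $n+k$ variables by making the system square and computing a topological degree. They conjecture that instantiating variables is as powerful for this purpose as adding linear equations. We refute the conjecture by a cubic system, for all $n\ge2$ and $k\ge1$. We then ask when such certificates cover all robustly satisfiable systems $F=y$, up to a null set of right-hand sides $y$. We prove that they do if $F$ has Hölder smoothness $1+k/4$, where Sard's theorem would require $1+k$. For $n\le3$, continuous differentiability suffices. For $n\ge4$, the exponent $1+k/4$ is optimal for $k=1,2,3$ and infinitely many other $k$, and within $7/4$ of optimal for every $k$. The examples showing this are robustly satisfiable for a whole cube of right-hand sides, but have no degree certificate for any right-hand side, whatever equations are added. The same bounds govern the numerical precision that certificates for polynomial systems require.

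## 1 Introduction

A solver that declares a system of non-linear real equations satisfiable should give evidence that can be checked independently. Lipparini and Ratschan [15] use the topological degree for this. Since the degree needs as many equations as variables, a system of $n$ equations in $n+k$ variables is first made square, by instantiating $k$ variables or by adding $k$ equations.

They measure the reach of the method with four classes of $C^1$ functions. These contain the functions with a regular solution ($\mathcal F_{Reg}$), with a solution that is robust after instantiation ($\mathcal F_{RobI}$), with one that is robust after adding linear equations ($\mathcal F_{RobLEq}$), and with a robust solution ($\mathcal F_{Rob}$). They prove
$$\mathcal F_{Reg}\subsetneq\mathcal F_{RobI}\subsetneq\mathcal F_{Rob},\qquad \mathcal F_{RobI}\subseteq\mathcal F_{RobLEq},$$
and conjecture that the last inclusion is an equality.

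Their separating examples acquire regular solutions after an arbitrarily small change of the right-hand side. So one may hope that the method fails on robust systems only for exceptional right-hand sides. In this paper, we

- refute the conjecture, while showing that it holds for almost every right-hand side,
- prove that for almost every right-hand side robust satisfiability implies a certificate, provided that $n\le3$ or the function is of class $C^{1+k/4}$,
- construct, for $n\ge4$, examples showing that this exponent is optimal for infinitely many $k$ and within $7/4$ of optimal for all $k$, and
- derive corresponding bounds on the precision of certificates for polynomial systems.

The exponent comes from the number of equations that degenerate simultaneously. Up to three of them can be handled with the Hopf fibration, and smoothness $1+k/4$ allows a reduction to that case. With four, homotopy groups of $S^3$ give robust solutions that no degree detects.

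**Content.** Section 2 fixes terminology, and Section 3 defines the certificates under study. Section 4 states and proves the results. Section 5 compares them with earlier work, and Section 6 concludes.

## 2 Preliminaries

*Notation.* Throughout, $n,k\ge1$, $m=n+k$, and $F:\Omega\to\mathbb R^n$ is a $C^1$ function on an open set $\Omega\subseteq\mathbb R^m$. Homology and cohomology have integer coefficients. For a real number $r>1$ and $\ell=\lceil r\rceil-1$, a function is *of class $C^r$* if its derivatives of order $\ell$ exist and are locally Hölder with exponent $r-\ell$. For integer $r$, this class contains the usual one.

**Robustness.** The system $F=y$ is *$\delta$-robustly satisfiable* on a compact set $K$ if every continuous $F':K\to\mathbb R^n$ with $\sup_K|F'-F|<\delta$ takes the value $y$. It is *robustly satisfiable* on $K$ if this holds for some $\delta>0$. A solution is *robust* if the system is robustly satisfiable on each of its compact neighborhoods. It is *regular* if $dF$ has rank $n$ there.

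The right-hand sides that are robustly satisfiable on $K$ form an open set, and enlarging $K$ preserves robust satisfiability. We use two ways of shrinking $K$.

- (R1) $K$ may be replaced by a compact neighborhood $K'$, in $K$, of the solution set. Indeed, let $\chi$ be a cut-off function supported in the relative interior of $K'$ and equal to $1$ near the solution set. If $F'$ avoids $y$ on $K'$ and is close enough to $F$, then $F+\chi(F'-F)$ avoids $y$ on $K$.
- (R2) A box may be replaced by a slightly smaller concentric box. To see this, compose perturbations with the homothety between the boxes and use uniform continuity.

**The four classes.** We have $F\in\mathcal F_{Reg}$ if $F=0$ has a regular solution, and $F\in\mathcal F_{Rob}$ if it has a robust one. We have $F\in\mathcal F_{RobI}$ if fixing some $k$ variables at dyadic rationals gives a square system with a robust solution. We have $F\in\mathcal F_{RobLEq}$ if adding some $k$ affine equations does so. The inclusion $\mathcal F_{RobLEq}\subseteq\mathcal F_{Rob}$ is immediate, so by [15] the classes form a chain.

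**Topological degree.** If a square system has non-zero degree on a bounded open set, it is robustly satisfiable on the closure. Conversely, if it is robustly satisfiable on a box, then it has non-zero degree on some open subset whose boundary contains no solution [8, Theorem 6].

**Semialgebraic families.** We use the following standard facts [5]. A semialgebraic family of non-empty sets has a semialgebraic choice function. A semialgebraic function on a subset of $\mathbb R^d$ is $C^2$ on an open subset of full measure. The number of connected components is bounded in every semialgebraic family.

## 3 Goal

We want to know how much of robust satisfiability the degree can certify. To make the negative results as strong as possible, we allow arbitrary added equations and arbitrary regions.

**Definition 1.** A *degree certificate* for $F=y$ is a pair $(U,L)$, where $U$ is a bounded open set with $\overline U\subseteq\Omega$ and $L:\overline U\to\mathbb R^k$ is continuous, such that $(F-y,L)$ has no zero on $\partial U$ and has non-zero degree on $U$. Its *margin* is the minimum of $|F-y|$ on $\partial U\cap L^{-1}(0)$. It is an *instantiation certificate* if $U$ is a box and $L=0$ fixes $k$ variables at dyadic values.

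Instantiation certificates are those of [15, Definition 2], for systems of equations. By the implicit function theorem, every neighborhood of a regular solution contains one (see [15, Lemma 2]). By the converse quoted above, $F=0$ has a degree certificate whenever $F\in\mathcal F_{RobLEq}$.

The margin measures how much error in the evaluation of $F$ a certificate tolerates. By homotopy invariance, the certificate remains valid when $F-y$ is changed by less than the margin.

Our examples need homotopy classes of the following kind.

**Definition 2.** A class $a\in\pi_{\kappa+3}(S^3)$ is *primitive* if $(\beta+\gamma)\circ a=\beta\circ a+\gamma\circ a$ for every pointed space $Y$ and all $\beta,\gamma\in\pi_3(Y)$. An integer $\kappa\ge1$ is *admissible* if $\pi_{\kappa+3}(S^3)$ contains a primitive class none of whose iterated suspensions is zero.

We will see in Lemma 7 that $1,2,3$, all numbers $8j+1$, and all numbers $2p-3$ with $p$ prime are admissible.

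## 4 Theoretical Characterization

The first theorem settles the conjecture.

**Theorem 1.**

1. *For all $n\ge2$ and $k\ge1$ there is a cubic polynomial function $F\in\mathcal F_{RobLEq}\setminus\mathcal F_{RobI}$ such that $F=0$ has no instantiation certificate.*
2. *For every $C^1$ function $F$ and almost every $y$, if $F=y$ has a degree certificate, then it has a regular solution.*

The next two theorems concern the remaining gap, between degree certificates and robustness.

**Theorem 2.** *Let $F$ be $C^1$, and assume that $n\le3$ or that $F$ is of class $C^{1+k/4}$. Then almost every $y\in\mathbb R^n$ has the following property: if $F=y$ is robustly satisfiable on a compact set $K\subseteq\Omega$, then every neighborhood of $K$ contains a regular solution, and hence an instantiation certificate.*

Under these assumptions, for almost every $y$, the function $F-y$ lies in all four classes or in none.

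Inequalities can be included. Suppose that $F=y\wedge G\le0$ is satisfiable on a box $B$ under all small perturbations of $F$ and of the continuous function $G$. Shrink $B$ to $B'$ as in (R2), and apply the theorem to $K=B'\cap\{G\le-\delta\}$ for a small $\delta>0$. This gives a regular solution in the interior of $B$ at which $G<0$.

**Theorem 3.** *Let $n\ge4$, let $\kappa\le k$ be admissible, and let $1<r<1+\kappa/4$. There is a function $F:\mathbb R^m\to\mathbb R^n$ of class $C^r$ such that*

1. *$F=y$ is robustly satisfiable on $[-1,1]^m$ for every $y\in(0,1)^n$, and has a robust solution for almost every such $y$;*
2. *$dF$ has rank less than $n$ everywhere, and $F=y$ has no degree certificate for any $y\in\mathbb R^n$.*

So, for $n\ge4$ and admissible $k$, the conclusion of Theorem 2 holds for all $C^r$ functions if and only if $r\ge1+k/4$. For arbitrary $k$ we can take $\kappa\ge k-7$, which locates the threshold within $7/4$.

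The functions that SMT solvers handle are analytic, and for them Theorem 2 already follows from Sard's theorem. There the threshold decides whether margins can be bounded uniformly. Let $B=[-2,2]^m$. Let $\mathcal P(r,C,\delta)$ be the set of polynomial functions $P:\mathbb R^m\to\mathbb R^n$ with rational coefficients such that $\|P\|_{C^r(B)}\le C$ and $P=0$ is $\delta$-robustly satisfiable on $B$.

**Theorem 4.**

1. *Let $r\ge1+k/4$. For all $C,\delta>0$ there is $\varepsilon>0$ such that, for every $P\in\mathcal P(r,C,\delta)$, some system $P=y$ with $|y|<\delta$ has an instantiation certificate in $B$ of margin at least $\varepsilon$.*
2. *Let $n,\kappa,r$ be as in Theorem 3. There is $C$ such that, for every $\varepsilon>0$, some $P\in\mathcal P(r,C,1/4)$ has no degree certificate in $B$ of margin at least $\varepsilon$, for any right-hand side.*

Section 4.1 provides a tool used throughout. Theorem 1 is proved in Section 4.2, Theorem 2 in Sections 4.3 and 4.4, Theorem 3 in Section 4.5, and Theorem 4 in Section 4.6.

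### 4.1 Thin solution sets

Call a closed subset $Z$ of a manifold $M$ *$j$-thin* if $H^i(U,U\setminus Z)=0$ for all open $U\subseteq M$ and all $i\le j$.

**Lemma 1.** *Let $M$ be a second countable $C^1$ manifold of dimension $d\ge j$, and let $f:M\to\mathbb R^j$ be $C^1$. For almost every $w$, either $f=w$ has a regular solution or $f^{-1}(w)$ is $j$-thin.*

*Proof.* Fix a countable atlas. In each chart consider the $j$-planes obtained by fixing $d-j$ coordinates at dyadic values. Sard's theorem holds for $C^1$ maps between spaces of equal dimension. So almost every $w$ is a regular value of the restriction of $f$ to each of these countably many planes. If such a $w$ has no regular solution, then $Z=f^{-1}(w)$ misses all the planes.

Let $U$ be an open subset of a chart, and let $c$ be a relative $i$-cycle of $(U,U\setminus Z)$ with $i\le j$. In a dyadic grid, let $X$ be the union of the closed cubes meeting the support of $c$. Let $X'$ consist of the cubes meeting the support of $\partial c$, together with the $j$-skeleton of $X$. If the grid is fine enough, then $X\subseteq U$ and $X'\subseteq U\setminus Z$. All cells of $X$ outside $X'$ have dimension greater than $j$, so $H_i(X,X')=0$. Hence $H_i(U,U\setminus Z)=0$ for $i\le j$.

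The Mayer–Vietoris sequence extends this to finite unions of such sets $U$, and compactness of supports extends it to all open sets. The universal coefficient theorem then gives the statement for cohomology. ∎

### 4.2 Variable instantiation vs. equation adding

The counterexample has a solution cone so wide that every coordinate plane cuts it in unbounded curves, although an oblique plane meets it only in the vertex.

**Lemma 2.** *Let $q=x_1x_2+x_2x_3+x_3x_1$ and*
$$F(x_1,x_2,x_3,u,z)=(x_1q,\;x_2q,\;u),\qquad u\in\mathbb R^{n-2},\ z\in\mathbb R^{k-1}.$$
*Then $F\in\mathcal F_{RobLEq}$. However, no system obtained from $F=0$ by fixing $k$ variables at real values is robustly satisfiable on any box.*

*Proof.* Add the equations $L=(x_1+x_2+x_3,\,z)=0$. Where $L=0$ we have $q=-(x_1^2+x_1x_2+x_2^2)$. So if we replace $q$ by $(1-t)q-t$ for $t\in[0,1]$, the origin is the only zero of $(F,L)$ throughout. For $t=1$ the map is a linear isomorphism. Hence $(F,L)$ has degree $\pm1$ on every ball around the origin, which is therefore a robust solution.

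Since $x_1=x_2=0$ implies $q=0$, the solution set of $F=0$ is $\{q=0,\ u=0\}$. Fix $k$ variables. If some $z_i$ stays free, the remaining solution set is a union of lines. Otherwise exactly one variable outside $z$ is fixed.

- If it is some $u_i$, the solution set is empty or is the cone $q=0$.
- If it is $x_3=c$, the solution set is the curve $(x_1+c)(x_2+c)=c^2$, a hyperbola or a pair of lines. The variables $x_1$ and $x_2$ give the same curve.

In all cases every connected component of the solution set is unbounded. So a bounded open set with no solution on its boundary contains no solution, and the degree on it is zero. By [8, Theorem 6], the system is not robustly satisfiable on any box. ∎

**Lemma 3.** *If $Z=F^{-1}(y)$ is $n$-thin, then $F=y$ has no degree certificate.*

*Proof.* The degree of $(F-y,L)$ on $U$ is obtained by pulling back the generator of $H^m(\mathbb R^m,\mathbb R^m\setminus0)$ and evaluating it on the orientation class. This pull-back is the cup product of the pull-backs, under $F-y$ and under $L$, of the corresponding generators in dimensions $n$ and $k$. The first factor lies in $H^n(U,U\setminus Z)=0$. ∎

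Lemma 2 gives the first part of Theorem 1, and Lemmas 1 and 3 give the second.

### 4.3 At most three equations

A thin solution set can be robust. This happens for the Hopf system of three equations in four variables used in [15], whose solution set is a point. We now show that with three equations it happens only for countably many right-hand sides. The idea is to combine information from two of them.

**Lemma 4.** *Let $M$ be a second countable manifold, let $K\subseteq M$ be compact, and let $f:M\to\mathbb R^j$ be continuous, with $j\le3$. There are only countably many $w$ such that $Z_w=f^{-1}(w)$ is $j$-thin and $f=w$ is robustly satisfiable on $K$.*

*Proof.* Assume the contrary. Then there are $\delta>0$ and an open ball $D$ of diameter less than $\delta/2$ containing an uncountable set $E$ of such values, all of them $\delta$-robustly satisfiable. Put $K_0=K\setminus f^{-1}(D)$ and
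$$e_w=\frac{f-w}{|f-w|}:M\setminus Z_w\to S^{j-1}.$$

It suffices to find $w\in E$ such that $e_w|_{K_0}$ is homotopic to a map that extends to $K$. By Borsuk's homotopy extension theorem, $e_w|_{K_0}$ then has an extension $\sigma:K\to S^{j-1}$. The function
$$w+\max\{|f-w|,\operatorname{dist}(w,\partial D)\}\,\sigma$$
avoids $w$, equals $f$ on $K_0$, and is within $2\operatorname{diam}D<\delta$ of $f$ elsewhere. This is a contradiction.

For $w\in E$, thinness makes the restriction $H^{j-1}(M)\to H^{j-1}(M\setminus Z_w)$ surjective. For $j=1$ it follows that the locally constant function $e_w$ extends to $M$. For $j=2$, maps to $S^1$ are classified by $H^1$, so $e_w$ extends up to homotopy. It remains to treat $j=3$.

Consider the Hopf map
$$\eta(a,b)=(2a\bar b,\ |a|^2-|b|^2)\in S^2\subseteq\mathbb C\times\mathbb R .$$
The formula makes sense for unit vectors $(a,b)$ in $\Lambda\oplus\Lambda$, for any Hermitian line bundle $\Lambda$. Pull back the dual of the tautological bundle of $S^2=\mathbb{CP}^1$, with its two coordinate sections, under $e_w$. We obtain a line bundle $\Lambda_w$ on $M\setminus Z_w$ and a unit section $s_w$ of $\Lambda_w\oplus\Lambda_w$ with $\eta(s_w)=e_w$. Line bundles are classified by $H^2$, so $\Lambda_w$ extends to $M$.

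There are only countably many isomorphism classes of Hermitian line bundles on $K$. Indeed, each is the range of a continuous family of projection matrices, these families form a separable space, and nearby families give isomorphic bundles. Passing to an uncountable subset of $E$, we may therefore identify all the bundles $\Lambda_w|_K$ with one bundle $\Lambda$. The space of continuous sections of $\Lambda\oplus\Lambda$ over $K_0$ is also separable. Hence there are distinct $w_1,w_2\in E$ whose sections $s_i=(a_i,b_i)$ satisfy
$$|s_1-s_2|<1\quad\text{on }K_0.$$

Every rotation of $\mathbb R^3$ is induced through $\eta$ by a unitary matrix. So we may assume that $w_2$ lies vertically above $w_1$. Define
$$s=\big(|f-w_1|\,a_1,\ |f-w_2|\,b_2\big),$$
extending the components by zero over $Z_{w_1}$ and $Z_{w_2}$, respectively. This is a continuous section of $\Lambda\oplus\Lambda$ on all of $K$. Its first component vanishes exactly where $f$ lies on the closed ray going down from $w_1$. Its second component vanishes exactly where $f$ lies on the closed ray going up from $w_2$. The rays are disjoint, so $s$ has no zero.

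On $K_0$, rescaling the components deforms $s$ to $(a_1,b_2)$ without creating zeros. Since $|b_2-b_1|<1=|s_1|$, the straight line from $(a_1,b_2)$ to $s_1$ has no zeros either. Hence $e_{w_1}=\eta(s_1)$ is homotopic on $K_0$ to $\eta(s/|s|)$, which is defined on $K$. ∎

### 4.4 Reduction to three equations

Let $n\ge4$. We look for $n-3$ linear combinations of the equations that are regular along the entire solution set. Let $\mathbb G$ be the Grassmannian of $3$-planes in $\mathbb R^n$. Let $\mu$ be the product of Lebesgue measure on $\mathbb R^n$ and the invariant measure on $\mathbb G$. For $Q\subseteq\Omega$ put
$$\operatorname{Bad}(F,Q)=\{(F(x),W): x\in Q,\ W\in\mathbb G,\ W+\operatorname{im}dF(x)\ne\mathbb R^n\}.$$
The fourth power in the next estimate is the source of the exponent in Theorem 2.

**Lemma 5.** *Let $Q$ be a closed cube of side $\rho$ on which $|dF|\le b$. Let $\varepsilon>0$, and let $P$ be a polynomial function of degree at most $\ell$ with $|F-P|\le\varepsilon\rho$ and $|dF-dP|\le\varepsilon$ on $Q$. Then*
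$$\mu(\operatorname{Bad}(F,Q))\le C\varepsilon^4\rho^n,$$
*where $C$ depends only on $m,n,\ell,b$.*

*Proof.* Write $y=(y',w)\in\mathbb R^{n-3}\times\mathbb R^3$. For an $(n-3)\times3$ matrix $A$ with rows $A_i$, put $\pi_Ay=y'+Aw$. After a permutation of coordinates, every $W\in\mathbb G$ is the kernel of some $\pi_A$ with entries of $A$ in $[-1,1]$: choose a largest minor of a basis of $W$.

A pair $(F(x),\ker\pi_A)$ is bad at $x$ exactly if $\xi\pi_A\,dF(x)=0$ for a non-zero row vector $\xi$. We scale $\xi$ so that an entry of largest absolute value equals $1$. There are finitely many choices of the permutation and of this entry. So it suffices to bound the Lebesgue measure of the set of bad pairs $(y,A)$ for which $\xi_1=1$ and all $|\xi_i|\le1$.

To absorb the approximation error, put
$$\tilde P(X)=P(x)+\varepsilon z\quad\text{for }X=(x,z)\in\tilde Q=Q\times[-\rho,\rho]^n.$$
For every such bad pair $(y,A)$ there are then $X\in\tilde Q$ and $\xi$ with
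$$\tilde P(X)=y,\qquad \xi_1=1,\qquad |p|\le C_0\varepsilon,\quad\text{where }p=\xi\pi_A\,d\tilde P(X).\tag{1}$$
Here $C_0$ depends only on the dimensions.

Replace the coordinates $(y,A)$ by $(u,w,A)$, where $u=\pi_Ay$. This preserves Lebesgue measure. Fix $u_i$ and $A_i$ for $2\le i\le n-3$. Let $T\subseteq\mathbb R^7$ be the set of those $(u_1,w,A_1)$ for which (1) has a solution. We claim that
$$\operatorname{vol}T\le C\varepsilon^4\rho^4.\tag{2}$$

Choose solutions $X,\xi$ of (1) as semialgebraic functions on $T$. We make this choice once for the whole family whose parameters are $Q$, $\varepsilon$, the coefficients of $P$ and the fixed coordinates. On an open subset $T^\circ$ of full measure in $T$, the functions $X,\xi,p$ are $C^2$. Differentiating $\tilde P(X)=(u-Aw,\,w)$ and applying $\xi\pi_A$ gives the identity of $1$-forms
$$\sum_a p_a\,dX_a=du_1-\sum_{i=1}^3w_i\,dA_{1i}\quad\text{on }T^\circ.$$
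Call this form $\theta$. The right-hand side shows that $\theta\wedge(d\theta)^3$ is $\pm6$ times the volume form of $\mathbb R^7$. The left-hand side expresses $\theta\wedge(d\theta)^3$ as a sum of a bounded number of terms
$$p_a\;dX_a\wedge dp_{a_1}\wedge dX_{a_1}\wedge dp_{a_2}\wedge dX_{a_2}\wedge dp_{a_3}\wedge dX_{a_3}.$$

Each term is bounded by $C_0\varepsilon$ times the absolute Jacobian of a map from $T^\circ$ into a box of volume at most $(2\rho)^4(2C_0\varepsilon)^3$. A point with non-zero Jacobian is isolated in its fiber. The fibers belong to a fixed semialgebraic family, so each contains a bounded number of such points. The area formula now gives (2).

Finally, fix $A_2,\dots,A_{n-3}$. The coordinates $(u_2,\dots,u_{n-3})$ of bad pairs lie in a set of diameter $O(\rho)$, because $y\in F(Q)$. This set has measure $O(\rho^{n-4})$, and Fubini's theorem completes the proof. ∎

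**Lemma 6.** *If $F$ is of class $C^r$ with $r=1+k/4$, then $\mu(\operatorname{Bad}(F,\Omega))=0$.*

*Proof.* It suffices to treat a closed cube $Q_0\subseteq\Omega$. For small cubes $Q$ of side $\rho$ meeting $Q_0$, Taylor's theorem lets us apply Lemma 5 with $\varepsilon=O(\rho^{k/4})$. Hence
$$\mu(\operatorname{Bad}(F,Q))\le C\rho^m.\tag{3}$$
We will show that for almost every $x_0$ the left-hand side is $o(\rho^m)$ for cubes centered at $x_0$. This implies the lemma. Indeed, given $\tau>0$, Vitali's theorem covers almost all of $Q_0$ by disjoint subcubes $Q$ with $\mu(\operatorname{Bad}(F,Q))\le\tau\operatorname{vol}Q$. The remaining null set is covered by cubes of total volume less than $\tau$, to which (3) applies.

Almost every $x_0$ is a density point of the set $\Sigma$ on which $dF$ has the same rank $s$ as at $x_0$. If $s=n$, small cubes around $x_0$ give no bad pairs. Otherwise, the inverse function theorem gives local $C^r$ coordinates in which $x_0=0$ and
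$$F(u,v)=(u,f(u,v)),\qquad u\in\mathbb R^s.$$
After the change $(u,w)\mapsto(u,w-f(u,0))$ in the target, we also have $f(u,0)=0$. These changes preserve density points, and they distort lengths and $\mu$ by bounded factors.

The set $\Sigma$ is now the zero set of $\partial_vf$. Let $\ell=\lceil r\rceil-1$. The Taylor polynomial of $\partial_vf$ of order $\ell-1$ at $0$ vanishes. Otherwise its lowest non-zero homogeneous part would keep $\partial_vf$ non-zero in an open cone near $0$, contradicting density. Since $f(u,0)=0$, the Taylor polynomial of $f$ of order $\ell$ vanishes as well.

So the functions $f_\rho(x)=\rho^{-r}f(\rho x)$ are bounded in $C^r$ on $[-1,1]^m$, and hence precompact in $C^1$. As $\rho\to0$, the zeros of $\partial_vf_\rho$ become dense. Every limit function is therefore independent of $v$. It also vanishes for $v=0$, so it is zero. Thus $f_\rho\to0$ in $C^1$, and Lemma 5 applies with $P(u,v)=(u,0)$ and $\varepsilon=o(\rho^{k/4})$. This gives the bound $o(\rho^m)$. ∎

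*Proof of Theorem 2.* Let $K\subseteq V\subseteq\Omega$, with $K$ compact and $V$ open. Let $E$ be the set of those $y$ for which $F=y$ is robustly satisfiable on $K$ but has no regular solution in $V$. It is the difference of two open sets, so it is measurable. It suffices to show that $E$ is null, since we need only the countably many pairs in which $K$ and $V$ are finite unions of rational boxes.

For $n\le3$, this follows from Lemmas 1 and 4 with $M=V$.

Let $n\ge4$. By Lemma 6 and Fubini's theorem, there is a plane $W$ such that $(y,W)$ is bad only for $y$ in a null set $N$. This set is $\sigma$-compact. Rotate the target so that $W=\{0\}\times\mathbb R^3$, and write $F=(\Phi,H)$ accordingly. Let $V_0\subseteq V$ be the open set on which $d\Phi$ is surjective. For $y\notin N$, all solutions of $F=y$ in $V$ lie in $V_0$. Choose increasing compact sets $K_i\subseteq V_0$ whose interiors cover $V_0$.

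Fix $u\in\mathbb R^{n-3}$. Then $M=V_0\cap\Phi^{-1}(u)$ is a $C^1$ manifold of dimension $k+3$, possibly empty. Let $y=(u,w)\in E\setminus N$. By (R1), $F=y$ is robustly satisfiable on $K\cap K_i$ for some $i$. It follows that $H=w$ is robustly satisfiable on the compact set $K\cap K_i\cap M$, because every small perturbation of $H$ on that set extends to a small perturbation on $K\cap K_i$. Moreover, $H|_M=w$ has no regular solution, since that would be a regular solution of $F=y$ in $V$.

By Lemma 1, almost every such $w$ has a $3$-thin fiber in $M$. By Lemma 4, applied for each $i$, only countably many do. So every section of $E\setminus N$ is null, and hence $E$ is null. ∎

### 4.5 Robust systems without certificates

**Lemma 7.** *The numbers $1,2,3$, the numbers $8j+1$ with $j\ge1$, and the numbers $2p-3$ with $p$ an odd prime are admissible.*

*Proof.* Suspensions are primitive. So $\kappa$ is admissible if $\pi_{\kappa+2}(S^2)$ contains a class with no vanishing suspension. For $\kappa=1,2,3$, the Hopf class $\eta$ and its composites $\eta^2,\eta^3$ have this property [18]. For $\kappa=8j+1$, such classes exist by results of Adams [1] and Curtis [4]; see [10, proof of Theorem 1].

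Let $p$ be an odd prime. Then $\pi_{2p}(S^3)$ contains a class $a$ of order $p$ with no vanishing suspension. Moreover, for odd $d$ and $i<d+2p-3$, the group $\pi_i(S^d)$ has no $p$-torsion (see [18] for both facts). It suffices to check primitivity for the two inclusions $\iota_1,\iota_2$ of $S^3$ into $S^3\vee S^3$. By Hilton's theorem [13], the difference
$$(\iota_1+\iota_2)\circ a-\iota_1\circ a-\iota_2\circ a$$
lies in a direct sum of groups $\pi_{2p}(S^d)$ with odd $d\ge5$. It is annihilated by $p$, so it is zero. ∎

We now adapt the self-similar construction of Wenger and Young [20], in the smooth form of Goldstein, Hajłasz and Pankka [9]. Let $a$ be a class as in Definition 2. Put $d=\kappa+4$, let $D$ be the closed unit ball of $\mathbb R^d$, and let $I=[0,1]^4$. Identify $\partial I$ with $S^3$.

For an integer $N\ge1$, choose a smooth function $\mathbb R\to[0,1]$ that equals $c/N$ within distance $1/(3N)$ of $c/N$, for $c=0,\dots,N$. Let $\psi_N:\mathbb R^4\to I$ apply it to each coordinate. Approximate a representative $S^{d-1}\to\partial I$ of $a$ within $1/3$ by a smooth map into $\mathbb R^4$, and compose with $\psi_1$. The result $\varphi:S^{d-1}\to\partial I$ is smooth as a map into $\mathbb R^4$. It still represents $a$, because each value stays on every facet containing the original value.

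**Lemma 8.** *Let $1<r<d/4$. For all large $N$ the following holds. Let $T_1,\dots,T_{N^4}$ be the homotheties of ratio $1/N$ from $I$ onto the cubes of its regular subdivision. There are homotheties $S_1,\dots,S_{N^4}$ of a common ratio $\rho\in(0,1)$, mapping $D$ onto disjoint balls in its interior, and a function $f:\mathbb R^d\to\mathbb R^4$ of class $C^r$, such that*
$$f|_{\partial D}=\varphi,\qquad f\circ S_i=T_i\circ f\ \text{ on }D,\qquad \operatorname{rank}df\le3\ \text{ everywhere}.$$

*Proof.* Using a cubical grid, place $N^4$ disjoint balls $D_i=S_i(D)$ of radius $\rho\ge cN^{-4/d}$ in the interior of $D$, where $c>0$ depends only on $d$. Since $r<d/4$, for large $N$ we have
$$N\rho^r>1.\tag{4}$$
Put $X=D\setminus\bigcup_i\operatorname{int}D_i$ and $Y=\bigcup_iT_i(\partial I)$.

*The first step.* The space $Y$ is the $3$-skeleton of the subdivided cube, so it is $2$-connected. Let $\iota,\iota_i\in\pi_3(Y)$ be the classes of the inclusion of $\partial I$ and of $T_i|_{\partial I}$. We have $\iota=\sum_i\iota_i$ in homology, and hence in $\pi_3(Y)$ by Hurewicz's theorem. Primitivity gives
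$$\iota\circ a=\sum_i\iota_i\circ a.$$
The space $X$ deformation retracts onto its inner boundary spheres joined by a tree of arcs, and its outer sphere is homotopic to the sum of the inner ones. So the displayed identity implies that the maps $\varphi$ on $\partial D$ and $T_i\varphi S_i^{-1}$ on $\partial D_i$ extend to a continuous map $X\to Y$.

Let $f_0:\mathbb R^d\to\mathbb R^4$ be smooth, with $f_0(x)=\varphi(x/|x|)$ for $|x|\ge1/2$. Inserting collars, we obtain a continuous $g:\mathbb R^d\to\mathbb R^4$ such that

- $g(X)\subseteq Y$,
- $g=f_0$ near $\mathbb R^d\setminus\operatorname{int}D$, and
- $g=T_if_0S_i^{-1}$ near $D_i$.

Choose a smooth $\tilde g$ within $1/(3N)$ of $g$ that equals $g$ on an open neighborhood $O$ of $\mathbb R^d\setminus\operatorname{int}X$. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes near $\mathbb R^d\setminus\operatorname{int}X$ and equals $1$ outside $O$. Put
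$$f_1=(1-\chi)\,\tilde g+\chi\,(\psi_N\circ\tilde g).$$
This function is smooth and has the last two properties of $g$. For $x\in X$, some coordinate of $g(x)$ lies in $\{0,1/N,\dots,1\}$, and the same coordinate of $f_1(x)$ has the same value. So $f_1(X)$ lies in a finite union of hyperplanes.

*Iteration.* The function $h=f_1-f_0$ is smooth, with compact support in $\operatorname{int}D$. For a word $\omega=i_1\dots i_j$ put $S_\omega=S_{i_1}\circ\dots\circ S_{i_j}$, and define $T_\omega$ likewise. Let
$$f=f_0+\sum_{j\ge0}h_j,\qquad h_j=N^{-j}\sum_{|\omega|=j}h\circ S_\omega^{-1}.$$
The summands of $h_j$ have disjoint supports, so $\|h_j\|_{C^r}=O(N^{-j}\rho^{-jr})$. By (4), the series converges in $C^r$. Outside the interiors of the $D_i$ we have $f=f_1$. On $D$ we have $f_1\circ S_i=T_i\circ f_0$ and $h_{j+1}\circ S_i=h_j/N$, which gives $f\circ S_i=T_i\circ f$.

Consequently $f$ maps the exterior of $D$, and each set $S_\omega(\operatorname{int}X)$, into a finite union of hyperplanes. So $df$ has rank at most $3$ on these open sets. Their union has full measure, since $N^4\rho^d<1$. As $df$ is continuous, the rank is at most $3$ everywhere. ∎

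*Proof of Theorem 3.* With $f$ from Lemma 8, put
$$F(u,v,z)=(u,f(v)),\qquad u\in\mathbb R^{n-4},\ v\in\mathbb R^d,\ z\in\mathbb R^{k-\kappa}.$$
The rank of $dF$ is less than $n$ everywhere. By the second part of Theorem 1, the right-hand sides with a degree certificate form a null set. This set is open, because margins are positive. Hence it is empty.

Let $y=(u_0,w)\in(0,1)^n$, and let $\omega$ be a word with $w\in\operatorname{int}T_\omega(I)$. Let $J$ be a closed cube with $u_0$ in its interior, and consider the cell
$$K=J\times S_\omega(D)\times\{0\}.$$
On $\partial S_\omega(D)$ we have $f=T_\omega\varphi S_\omega^{-1}$, which represents $a$ in $\mathbb R^4\setminus\{w\}$. Deform $f$ on $S_\omega(D)$ linearly to the cone over its boundary values with apex $w$. During this deformation, $F$ avoids $y$ on the boundary sphere of $K$. At the end, its restriction to this sphere is the join of an identity map with a representative of $a$. So it represents, up to sign, the $(n-4)$-fold suspension of $a$, which is non-zero.

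Therefore every continuous function on $K$ whose distance from $F$ is less than the minimum of $|F-y|$ on the boundary sphere takes the value $y$. The empty word and $J=[0,1]^{n-4}$ show that $F=y$ is robustly satisfiable on $[-1,1]^m$. For the center $y_0$ of $(0,1)^n$, it is $\tfrac12$-robustly satisfiable.

If all coordinates of $w$ are irrational, then $w$ lies in the interiors of a nested sequence of cubes $T_\omega(I)$ with $|\omega|\to\infty$. The corresponding balls $S_\omega(D)$ shrink to a point $v_0$. Shrinking $J$ as well, we see that $(u_0,v_0,0)$ is a robust solution. ∎

### 4.6 Polynomial systems

*Proof of Theorem 4.* Assume that the first part fails for some $C,\delta$, and let $P_i$ be a counterexample for $\varepsilon=1/i$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $B$ to a function $F$ of class $C^r$. The system $F=0$ is robustly satisfiable on $B$. By (R2), $F=y$ is robustly satisfiable on a box in the interior of $B$ for all small $y$. By Theorem 2, one of these systems, with $|y|<\delta$, has an instantiation certificate in $B$, of some margin $\varepsilon_0>0$. For large $i$ in the subsequence, this is also a certificate for $P_i=y$, of margin at least $\varepsilon_0/2$. This is a contradiction.

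For the second part, take $F$ and $y_0$ from the proof of Theorem 3. Mollify $F-y_0$, and approximate the result, together with its derivatives up to order $\lceil r\rceil$, by polynomials with rational coefficients. This gives polynomial functions $P$ with uniformly bounded $C^r(B)$-norms that are arbitrarily close to $F-y_0$ on $B$. Take $P$ at distance less than $\min\{\varepsilon,1/4\}$. Then $P=0$ is $\tfrac14$-robustly satisfiable. A certificate for $P=y$ of margin at least $\varepsilon$ would also be a certificate for $F=y+y_0$, and none exists. ∎

## 5 Related Work

The certificates, the four classes and the conjecture come from [15]. Franek, Ratschan and Zgliczynski [8] showed that the degree is a complete test for robust satisfiability of square systems. Franek and Krčál [7] related the under-constrained case to the extension problem for maps into spheres, obtaining both algorithms and undecidability results. These works keep the right-hand side fixed.

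Sard's theorem [17] gives the conclusion of Theorem 2 for functions with $k+1$ continuous derivatives, and Bates [2] weakened this to Lipschitz derivatives of order $k$. Refinements in terms of rank and Hausdorff measure are given in [6, 16]. These theorems make all solutions regular, and that needs smoothness $1+k$. Theorem 2 asks for one regular solution and assumes robustness. Some such assumption is necessary: Kaufman [14] constructed a $C^1$ map of rank at most one from a cube onto a square.

The closest work is that of Goldstein, Hajłasz and Pankka [9], who answered a question of Guth [11]. For $n=2,3$ they show that the regular points of a homotopically non-trivial $C^1$ map $S^{n+1}\to S^n$ have dense image. Their proof uses a generalized Hopf invariant [12]. For $n\ge4$ they construct homotopically non-trivial $C^1$ maps without regular points, building on [20].

The scheme of Lemma 8 is theirs, including the coordinatewise smoothing. For $\kappa=1$ it is essentially their example with the Hölder exponent made explicit. They work in the stable range $k\le n-3$, where the ratio $m/n$ that limits the smoothness of this scheme is below $2$. Primitive classes on $S^3$ let us keep the number of degenerate equations at four while $k$ grows. We know of no earlier bound of the type in Theorem 2, which shows that this choice is optimal.

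Several other ingredients are borrowed. Replacing a function by Taylor polynomials and estimating semialgebraic sections, as in Lemma 5, is Yomdin's method [21]. Our addition is the use of the contact form $\theta$ to control values and tangent planes together. The treatment of the borderline exponent through density points follows Bates [2] and Moreira [16]. The use of two values in Lemma 4 was suggested by the Edwards–Walsh construction in cohomological dimension theory [19]. Primitivity of the classes of order $p$ goes back to Berstein and Hilton [3], and Guth [10] used the classes with $\kappa=8j+1$ to construct maps of small dilation.

## 6 Conclusions

For at least two equations, adding linear equations is strictly stronger than instantiating variables, but only on a null set of right-hand sides. Up to such a set, instantiation certifies every robustly satisfiable $C^1$ system with at most three equations, and every robustly satisfiable system of class $C^{1+k/4}$. For $n\ge4$ and admissible $k$, no smaller exponent suffices, even if arbitrary continuous equations may be added.

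We have not determined the exact threshold for the other values of $k$, the first being $k=4$. There it lies between $1+\kappa/4$ and $1+k/4$, where $\kappa\ge k-7$ is the largest admissible number below $k$. Also, the margin in the first part of Theorem 4 comes from a compactness argument. An explicit bound would tell a solver in advance how much precision its certificates need.
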